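# Private Authentication with Correlated Noise: A General Converse and Unbounded Gains from Joint Enrollment

Claude

*Autonomous unpublished manuscript*

**Abstract**—Key agreement from a hidden identifier is studied in the finite-alphabet model of Günlü, Schaefer, and Poor, which has correlated measurement noise, cost-constrained actions, and an eavesdropper with side information. Their inner bound takes the maximum of three privacy-leakage terms. The first term is shown to be superfluous, and the second to be necessary for all channels. Without the first term, the inner bound overstates the leakage rate by at most the key rate. It is exact if, for every action, the source and the eavesdropper's observation together are less noisy than the decoder's measurement.

The third term can cost almost the whole key. For every $\epsilon>0$, two independent identifiers and a small budget for the leakage caused by helper data are constructed such that each identifier alone yields at most a fraction $\epsilon$ of the key rate that the two yield jointly. The construction has large alphabets, no actions, and no storage constraint, and it asymptotically meets a general upper bound. Consequently, for every $k$ there are an identifier and a budget for which the inner bound, applied to blocks of up to $k$ symbols, attains at most a fraction $\epsilon$ of the optimal key rate.

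## I. Introduction

A device can avoid storing a secret key by regenerating it from a biometric identifier or a physical unclonable function. Measurements are noisy, so regeneration needs public helper data. In the source model for key agreement [2], [3], these data must hide the key. In private authentication, they should also reveal little about the identifier [4], [5].

The optimal trade-offs are known when the encoder and decoder measure a hidden source through separate channels [6], also with actions and eavesdropper side information [7]. Uncertain separate channels are treated in [8]. Correlated noise without eavesdropper side information is treated in [9], [10].

Günlü, Schaefer, and Poor [1] combine correlated noise, actions, and side information. They prove an inner bound for all channels and an outer bound under two conditionally less-noisy (CLN) assumptions. The two bounds differ in the privacy-leakage rate, and they suggest that a third auxiliary random variable may help. We ask how far their inner bound can be improved.

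We first prove an outer bound for all channels with only the original two auxiliaries. It shows that, once a superfluous term is deleted from the inner bound, the leakage rate can be lowered by at most the key rate. It also gives the exact regions under a less-noisy condition. The proof uses an auxiliary receiver in the spirit of Gohari and Nair [11].

We then show that at small leakage the key rate can be improved by an unbounded factor. The reason is that two nearly useless identifiers can be useful together. Without the privacy constraint this cannot happen, because the one-way key capacity [2] is additive.

Non-additivity of privacy is known for quantum channels [12]–[14], and Prettico and Acín [15] give evidence for it under classical two-way discussion. Our model is classical and one-way. Gains over single-letter coding in other network problems appear in [16], [17]. Our converse for the individual identifiers borrows Han's exchangeability argument [18] and the idea of averaging over the number of revealed observations [19], [20].

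Section II defines the problem. Sections III and IV state the results, and Section V constructs the two identifiers. Sections VI and VII contain the remaining proofs, and Section VIII concludes.

## II. Problem Definitions

All source, channel, and auxiliary alphabets are finite, and logarithms are binary. The pairs $(X_i,\widetilde X_i)$ of hidden source outputs and encoder measurements are i.i.d.

In the *generated-secret* (GS) model, the encoder maps $\widetilde X^n$ to helper data $W$ and a key $S$. In the *chosen-secret* (CS) model, it maps $\widetilde X^n$ and an independent uniform key $S$ to $W$. Local randomness is allowed. The actions $A^n$ are a function of $W$. A memoryless channel $P_{YZ|X\widetilde XA}$ gives $Y^n$ to the decoder and $Z^n$ to the eavesdropper. The decoder computes $\hat S$ from $(W,Y^n)$.

**Definition 1** ([1]). A tuple $(R_s,R_\ell,R_w,C)$ is *achievable* if, for every $\delta>0$, some code with $\log|\mathcal S|=nR_s$ satisfies
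$$
\begin{gathered}
\Pr[\hat S\ne S]\le\delta,\qquad I(S;W,Z^n)\le\delta,\qquad H(S)\ge n(R_s-\delta),\\
I(X^n;W,Z^n)\le n(R_\ell+\delta),\qquad \log|\mathcal W|\le n(R_w+\delta),\qquad
\textstyle\sum_i\mathbb E[\Gamma(A_i)]\le n(C+\delta).
\end{gathered}
$$
The closures of the sets of achievable tuples are $\mathcal R_{\rm gs}$ and $\mathcal R_{\rm cs}$. ◊

Call a distribution $P_{X\widetilde X}P_{A|\widetilde X}P_{V|\widetilde XA}P_{U|V}P_{YZ|X\widetilde XA}$ *admissible*, and define
$$
\begin{aligned}
\kappa&=I(V;Y|A,U)-I(V;Z|A,U),\\
\rho&=I(\widetilde X;A)+I(V;\widetilde X|A,Y),\\
R_{\ell,3}&=I(X;A,U,Z),\\
R_{\ell,2}&=R_{\ell,3}+I(V;X,Z|A,U)-I(V;Y|A,U),\\
R_{\ell,1}&=R_{\ell,2}+I(U;Z|A)-I(U;Y|A).
\end{aligned}\tag{1}
$$
By the chain rule, the last three are the leakage terms of [1]. The GS inner bound of [1] requires $R_\ell\ge\max\{R_{\ell,1},R_{\ell,2},R_{\ell,3}\}$ and
$$
0\le R_s\le\kappa,\qquad R_w\ge\rho,\qquad C\ge\mathbb E[\Gamma(A)].\tag{2}
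$$

Without actions, an *identifier* is an arbitrary distribution $P=P_{X\widetilde XYZ}$. The leakage $I(X;Z)$ is then unavoidable, so we budget only the excess.

**Definition 2.** Let $K_P(\ell)$ be the largest GS key rate with $R_\ell=I(X;Z)+\ell$ and unlimited storage. Let
$$
K_P^{(n)}(\ell)=\frac1n\sup\big[I(V;Y^n|U)-I(V;Z^n|U)\big],\tag{3}
$$
where $(U,V)-\widetilde X^n-(X^n,Y^n,Z^n)$ is a Markov chain and $I(U;X^n|Z^n)\le n\ell$. Put $\overline K_P(\ell)=\sup_nK_P^{(n)}(\ell)$. The value $K_P^*=\overline K_P(\infty)$ is the one-way key capacity without a privacy constraint [2]. ◊

Time sharing with constant auxiliaries shows that, for $\ell>0$,
$$
K_P^{(n)}(\ell')\le\max\{1,\ell'/\ell\}\,K_P^{(n)}(\ell).\tag{4}
$$
The function $K_P^{(k)}$ retains only the leakage constraint $R_{\ell,3}$. It therefore upper bounds the key rate in the inner bound of [1] applied to blocks of $k$ symbols, with or without $R_{\ell,1}$.

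For $\ell>0$, we also have $K_P(\ell)\le\overline K_P(\ell)$. More generally, suppose the encoder and decoder share an independent private key of rate $R_0$. Fano's inequality and secrecy give
$$
n(R_s-R_0-\epsilon_\delta)\le I(S;Y^n|W)-I(S;Z^n|W),\tag{5}
$$
where $\epsilon_\delta\to0$ as $\delta\to0$. Taking $(U,V)=(W,S)$ and using (4) shows that the net key rate $R_s-R_0$ is at most $\overline K_P(\ell)$.

## III. Inner and Outer Bounds

Let $\mathcal R_{\rm in}$ be the closure of the set of tuples that satisfy (2) and
$$R_\ell\ge\max\{R_{\ell,2},R_{\ell,3}\}$$
for some admissible distribution. Define $\mathcal R_{\rm out}$ in the same way with
$$R_\ell\ge\max\{R_{\ell,2},I(X;A,Z)\}.$$

**Theorem 1** (Bounds for All Channels).

(a) $\mathcal R_{\rm in}\subseteq\mathcal R_{\rm gs}\subseteq\mathcal R_{\rm out}$.

(b) If $(R_s,R_\ell,R_w,C)\in\mathcal R_{\rm gs}$, then $(R_s,R_\ell+R_s,R_w,C)\in\mathcal R_{\rm in}$.

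(c) The three regions coincide if $(X,Z)$ is less noisy than $Y$ for every action $a$. This means that $I(V;X,Z)\ge I(V;Y)$ under $Q_{V\widetilde X}P_{X|\widetilde X}P_{YZ|X\widetilde X,A=a}$ for every $Q_{V\widetilde X}$.

The same statements hold for $\mathcal R_{\rm cs}$ with $R_w\ge\rho+R_s$ in (2).

*Proof Sketch:* We introduce a receiver that observes $Z^n$ and a random fraction $\beta$ of the source. It yields a single-letter bound on a weighted combination of the key and leakage rates. By continuity, some $\beta$ gives both bounds at once. See Section VI for the proof.

**Remark 1.** The leakage expression in the outer bound of [1] equals
$$R_{\ell,2}-\big[I(V;Z|A,X)-I(V;Y|A,X)\big].$$
The CLN assumption $(Z\ge Y|A,X)$ of [1] makes the bracket nonnegative. Theorem 1 removes both the bracket and the assumptions.

Suppose there are at least two actions and this CLN assumption holds for every $P_{A|\widetilde X}$. Then the law of $\widetilde X$ given $A=a$ can be chosen arbitrarily, and $V$ can be made constant when $A\neq a$. Hence $I(V;X,Z)\ge I(V;X,Y)\ge I(V;Y)$ in (c), and the regions are determined exactly.

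## IV. Joint Enrollment

For independent identifiers $P_1$ and $P_2$, the subscript $12$ refers to their product. The budget then covers the leakage about both sources together.

**Theorem 2** (Gain from Joint Enrollment).

(a) For all $P_1,P_2$ and $0<\ell\le\infty$,
$$
\overline K_{12}(\ell)\le\min\big\{\overline K_1(\ell)+K_2^*,\ \overline K_2(\ell)+K_1^*\big\}.\tag{6}
$$
If $\widetilde X-(X,Z)-Y$ is a Markov chain for one of the identifiers, then $\overline K_{12}(\ell)\le\overline K_1(\ell)+\overline K_2(\ell)$.

(b) For every $\epsilon\in(0,1)$, there are $P_1,P_2$ and $\ell,\omega>0$ such that, for $j=1,2$,
$$
\overline K_j(\ell)\le\epsilon\omega,\qquad K_j^*\le(1+\epsilon)\omega,\qquad K_{12}(\epsilon\ell)\ge(1-\epsilon)\omega.\tag{7}
$$

Thus the gain is unbounded, and the example meets (6) to within $3\epsilon\omega$. By (a), such a gain requires correlated noise in both identifiers.

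**Corollary 1** (Gap to the Inner Bound). For every $k\ge1$ and $\epsilon\in(0,1)$, there are an identifier $P$ and $\ell>0$ such that $K_P(\epsilon\ell)>0$ and
$$
\max_{n\le k}K_P^{(n)}(\ell)\le\epsilon\,K_P(\epsilon\ell).
$$

*Proof Sketch:* The helper data align the two identifiers so that each decoder measurement supplies exactly what the other lacks. A different obstruction prevents each identifier from doing this with copies of itself. The corollary mixes the two identifiers into one source. See Sections V and VII for the proofs.

**Remark 2.** A simpler synergy follows from [4], [5]: one identifier may provide a private key that encrypts the helper data of the other. The individual bounds in (7) are stated for $\overline K$, so by (5) they already allow an unlimited private key.

**Remark 3.** In our construction, $\ell$ is much smaller than the key rate. For Corollary 1 this is necessary, because Theorem 1(b) and (4) give $K_P^{(1)}(\ell)\ge \ell K_P(\ell)/(\ell+K_P(\ell))$.

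## V. Example

Let $m\ge2$ be a power of two and $N$ a large integer. Put
$$
q=s=m^2,\quad g=m^3,\quad d=m^4,\quad \eta=N^{-2},\quad \omega=N\log q,\quad \ell=\eta^2m^{3/2}\omega .
$$
We write $o(\omega)$ for a term whose ratio to $\omega$ vanishes as $N\to\infty$ with $m$ fixed, uniformly over block lengths and auxiliaries.

### A. The Two Identifiers

In both identifiers, $\widetilde X=(F,M)$. The *frame* $F$ is uniform on $GL_d(\mathbb F_q)$, and the *array* $M$ is independent and uniform on $\mathbb F_q^{d\times N}$. Each row of $M$ has entropy $\omega$, whereas $H(F)=o(\omega)$. Let $B$ be the first $s$ rows of $F$, and call $\Pi=BM$ the *core*.

The observations depend on a parameter $r$. All random choices below are independent.

- The decoder observes $Y=(F,\Theta,L)$, where $\Theta$ is uniform on $GL_s(\mathbb F_q)$ and $L$ is the first $r$ rows of $\Theta\Pi$.
- The eavesdropper observes $M$ with probability $\zeta=r/s$, and an erasure otherwise.
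- The hidden source has a component $X'$ that equals $F$ with probability $\eta$, and is an erasure otherwise.

In $P_1$, we take $r=1$ and $X=X'$. The eavesdropper additionally observes $(\gamma_l,\gamma_lM)$ for $l=1,\dots,g$, where the rows $\gamma_l$ are i.i.d. uniform on $\mathbb F_q^d$.

In $P_2$, we take $r=s-1$ and $X=(X',X'')$, where $X''$ equals $M$ with probability $\eta^2$ and is an erasure otherwise.

The bracket in (3) is at most $I(V;Y^n|U,Z^n)\le nI(\widetilde X;Y|Z)$. Hence, for both identifiers,
$$
K_j^*\le H(F)+(1-\zeta)r\omega\le\omega+o(\omega).\tag{8}
$$

The idea is as follows. The decoder always sees a fraction $r/s$ of the core, while the eavesdropper's erasure channel gives the same fraction on average. Publishing $s-r$ more rows of the core would yield a key of about $\omega$ bits. Together with $M$, however, those rows reveal information about $F$, which costs leakage of order $\eta\gg\ell$. Joint enrollment obtains the missing rows from the other measurement.

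### B. Joint Enrollment

In this subsection, subscripts refer to the two identifiers. Choose
$$
\Phi=F_2^{-1}F_1,\qquad D=M_2-\Phi M_1,\qquad U=(\Phi,D),\qquad V=(U,\Pi_1).
$$
The variables $F_1,M_1,\Phi,D$ are independent and uniform, and $\Pi_2=\Pi_1+B_2D$.

*Secret-key Rate:* The decoder obtains $s-1$ independent row combinations of $\Pi_1$ from $Y_2$ and one more from $Y_1$. The last one is redundant with probability at most $1/q$. Thus
$$H(\Pi_1|U,Y)\le\omega/q.$$

With probability $(1-1/s)(1/s)(1-\eta^2)$, neither array appears in $(X,Z)$. Given also $U$ and $F_1$, the array $M_1$ is then uniform subject to the values $\gamma_lM_1$. The rows of $B_1$ are linearly independent modulo the span of the $\gamma_l$, except with probability at most $q^{g+s-d}\le1/s$. Since the core has entropy $s\omega$,
$$H(\Pi_1|U,X,Z)\ge(1-1/s)^2(1-\eta^2)\omega.$$
For large $N$, these two estimates give $R_{\ell,2}\le R_{\ell,3}$ and
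$$
\kappa\ge(1-3/m^2-\eta^2)\omega.\tag{9}
$$

*Privacy-leakage Rate:* We have
$$
I(U;X_2''|Z)=\frac{\eta^2}{s}I(U;M_2|Z_1)\overset{(a)}=\frac{\eta^2}{s}I(M_1;Z_1)\le\frac{\eta^2}{s}\Big(\frac ds+g\Big)\omega=\eta^2(1+m)\omega,
$$
where $(a)$ holds because $H(M_2|U,Z_1)=H(M_1|Z_1)$. Since $\Phi$ is independent of each frame separately,
$$
I(U;X_1',X_2'|Z,X_2'')\le I(\Phi,M_1,M_2;X_1',X_2')=\eta^2H(F).
$$
By Theorem 1(a), the key rate (9) is therefore achievable with excess leakage
$$
I(U;X|Z)\le\Big(\frac{1+m}{m^{3/2}}+o(1)\Big)\ell.\tag{10}
$$

## VI. Proof of Theorem 1

### A. Inner Bound

We use the code of [1, Section VI-A], which randomly bins $A^n$, $U^n$, and $V^n$ and meets (2). Only its leakage analysis changes. As there, it suffices to work under the i.i.d. distribution.

The public data consist of functions of $(A^n,U^n)$ and a bin index $J$ of $V^n$ with rate $H(V|A,U,Y)+\epsilon$. The leakage is thus at most
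$$
I(X^n;A^n,U^n,J,Z^n)\le nR_{\ell,3}+H(J)-H(J|A^n,U^n,X^n,Z^n).
$$
A random bin index of rate below $H(V|A,U,X,Z)$ is asymptotically uniform and independent of $(A^n,U^n,X^n,Z^n)$ in total variation [21, Theorem 1]. Apply this to a sub-index of $J$. For large $n$, the leakage rate is at most
$$
R_{\ell,3}+\big[H(V|A,U,Y)-H(V|A,U,X,Z)\big]^++3\epsilon=\max\{R_{\ell,2},R_{\ell,3}\}+3\epsilon.
$$
For the CS model, a one-time pad adds $R_s$ to the storage rate and nothing to the leakage rate.

### B. Outer Bound

Fix a code, and put $T=(W,S)$ and $\Delta=H(Y^n|W)-H(Z^n|W)$. Below, $\epsilon\to0$ as $\delta\to0$.

*Secret-key and Privacy-leakage Rates:* By (5),
$$
n(R_s-\epsilon)\le\Delta+H(Z^n|T)-H(Y^n|T).\tag{11}
$$
The difference $I(S;X^n,Z^n|W)-I(S;Y^n|W)$ is at most $H(S|W,Y^n)$, which Fano's inequality bounds. Adding this difference to $I(X^n;W,Z^n)$ and expanding gives
$$
n\big(H(X)-R_\ell-\epsilon\big)\le\Delta+H(X^n,Z^n|T)-H(Y^n|T).\tag{12}
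$$

For $\beta\in[0,1]$, let $Z_i'$ consist of $Z_i$ and a copy of $X_i$ that is erased independently with probability $1-\beta$. Apply the chain rule to the unerased symbols and condition each on all earlier source symbols. With $H_b$ the binary entropy function, this yields
$$
H(Z'^n|T)\ge nH_b(\beta)+(1-\beta)H(Z^n|T)+\beta H(X^n,Z^n|T).\tag{13}
$$

Define
$$U_i=(W,Z^{i-1},Y_{i+1}^n),\qquad V_i=(T,Z'^{\,i-1},Y_{i+1}^n).$$
Let $Q$ be an independent uniform position. Put $U=(Q,U_Q)$ and $V=(Q,V_Q)$, and evaluate all other variables at $Q$. The resulting distribution is admissible and has cost at most $C+\delta$. Moreover, $V$ determines $U$, and $U$ determines $A$. We obtain
$$
\begin{aligned}
&(1-\beta)(R_s-\epsilon)+\beta\big(H(X)-R_\ell-\epsilon\big)\\
&\quad\overset{(a)}\le\tfrac1n\big[\Delta+H(Z'^n|T)-H(Y^n|T)\big]-H_b(\beta)\\
&\quad\overset{(b)}=H(Y|U)-H(Z|U)+H(Z|V)+\beta H(X|V,Z)-H(Y|V)\\
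&\quad\overset{(c)}=(1-\beta)\kappa+\beta\big(H(X)-R_{\ell,2}\big).
\end{aligned}
$$
Here $(a)$ combines (11)–(13). Step $(b)$ telescopes both entropy differences, as in the Csiszár sum identity [22]. Step $(c)$ uses $H(X)-R_{\ell,2}=\kappa+H(X|V,Z)$, which follows from (1). Hence
$$
(1-\beta)\,[\kappa-R_s+\epsilon]+\beta\,[R_\ell+\epsilon-R_{\ell,2}]\ge0.
$$

Both brackets are continuous in $\beta$. The sets on which they are nonnegative are closed, cover $[0,1]$, and contain $0$ and $1$, respectively. These sets must intersect, and we choose $\beta$ in the intersection. The other leakage bound follows from
$$I(X^n;W,Z^n)\ge\sum_iI(X_i;A_i,Z_i)\ge nI(X;A,Z).$$

*Storage Rate:* For every $\beta$,
$$
\begin{aligned}
n(R_w+\epsilon)&\overset{(a)}\ge H(A^n)+H(T|A^n,Y^n)\\
&\overset{(b)}=H(\widetilde X^n)-I(\widetilde X^n;Y^n|A^n)-H(\widetilde X^n|T,Y^n)+H(T|\widetilde X^n)\\
&\overset{(c)}\ge n\big[H(\widetilde X)-I(\widetilde X;Y|A)-H(\widetilde X|V,Y)\big]+H(T|\widetilde X^n)\\
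&=n\rho+H(T|\widetilde X^n).
\end{aligned}
$$
Step $(a)$ uses Fano's inequality, and $(b)$ uses the chain $T-(\widetilde X^n,A^n)-Y^n$. Step $(c)$ uses memorylessness and the independence of $Z'^{\,i-1}$ and $\widetilde X_i$ given $(T,Y^n,\widetilde X^{i-1})$. The last entropy is nonnegative, and in the CS model it is at least $H(S)$. This proves (a).

### C. Parts (b) and (c)

Take an admissible distribution satisfying the constraints of $\mathcal R_{\rm out}$. If $\kappa>R_s$, keep $(U,V)$ with probability $R_s/\kappa$ and replace both by an erasure symbol otherwise. Now $\kappa=R_s$, and $\rho$ has not increased.

The new $R_{\ell,2}$ is an average of the old one and $I(X;A,Z)$, so it is at most $R_\ell$. By (1), $R_{\ell,3}\le R_{\ell,2}+\kappa$. Taking closures proves (b).

Under the hypothesis of (c), conditioning on $(A,U)$ in (1) gives $R_{\ell,2}\ge R_{\ell,3}$. Hence $\mathcal R_{\rm out}\subseteq\mathcal R_{\rm in}$. ∎

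## VII. Proofs of Theorem 2 and Corollary 1

### A. Proof of Theorem 2(a)

Add and subtract $I(V;Y_1^n,Z_2^n|U)$ in (3). The objective becomes
$$
\big[I(V;Y_1^n|U,Z_2^n)-I(V;Z_1^n|U,Z_2^n)\big]+\big[I(V;Y_2^n|U,Y_1^n)-I(V;Z_2^n|U,Y_1^n)\big].
$$
By independence, $I(U,Z_2^n;X_1^n|Z_1^n)=I(U;X_1^n|Z_1^n,Z_2^n)\le n\ell$. The first bracket is therefore at most $n\overline K_1(\ell)$, and the second is at most $nK_2^*$. Symmetry gives (6).

If $\widetilde X_1-(X_1,Z_1)-Y_1$ is a Markov chain, then
$$
I(U,Y_1^n;X_2^n|Z_2^n)\le I(U;X_2^n|X_1^n,Z_1^n,Z_2^n)\le n\ell .
$$
The second bracket is then at most $n\overline K_2(\ell)$. ∎

### B. Lemmas for the Individual Identifiers

Fix one identifier from Section V, a block length $n$, and a feasible pair $(U,V)$ in (3). Subscripts now denote positions. Put
$$\Psi=I(V;Y^n|U)-I(V;Z^n|U),\qquad U_i=(U,Z^{n\setminus i}).$$

**Lemma 1.** For both identifiers, $\sum_iI(U_i,M_i;F_i)\le ns\ell/\eta$. For $P_2$, also $\sum_iI(U_i;M_i)\le ns\ell/\eta^2$.

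*Proof:* The source is memoryless, so $n\ell\ge I(U;X^n|Z^n)\ge\sum_iI(U_i;X_i|Z_i)$. The channel randomness at position $i$ is independent of $(U_i,F_i,M_i)$. Hence
$$
I(U_i;X_i'|Z_i)\ge\eta\zeta\,I(U_i;F_i|M_i)=\eta\zeta\,I(U_i,M_i;F_i),
$$
and $\zeta\ge1/s$. For $P_2$, we also have $I(U_i;X_i''|Z_i)=(\eta^2/s)I(U_i;M_i)$. ∎

We next make the channel randomness explicit. Let the $\tau_i$ be i.i.d. uniform on $[0,1]$, and put $\mathcal E_t=\{i:\tau_i\le t\}$. The eavesdropper sees $M_i$ exactly when $i\in\mathcal E:=\mathcal E_\zeta$. For $P_1$, draw rows $\gamma_{i,l}$ for all $l\le g+s$, of which the eavesdropper uses the first $g$. Put $G_{i,l}=\gamma_{i,l}M_i$, and let $G^j$ collect the $G_{i,l}$ with $i\le n$ and $l\le j$.

Let $\Xi$ collect all $\tau_i$, $\Theta_i$, and $\gamma_{i,l}$. It is independent of $(U,V,\widetilde X^n)$, and each $Y_i$ and $Z_i$ displays the part of $\Xi$ on which it depends. Conditioning on $\Xi$ therefore changes neither $\Psi$ nor the quantities in Lemma 1. **Through Section VII-D, all entropies are conditioned on $\Xi$.**

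We use two elementary facts. First, suppose $u_1,u_2,\dots$ are exchangeable random rows, independent of a matrix $M$ and side information $\Omega$. Then, given the rows,
$$
H(u_lM\mid u_1M,\dots,u_{l-1}M,\Omega)\ \text{ is nonincreasing in } l.\tag{14}
$$
Indeed, drop $u_1M$ from the conditioning and relabel the rows.

Second, $\Pi_i$ and $L_i$ are functions of $(F_i,M_i)$. For any $\Omega_i$, the chain rule gives
$$
H(\Pi_i|F_i,\Omega_i)-H(\Pi_i|F^n,\Omega_i)\le I(M_i;F^n|\Omega_i).\tag{15}
$$
This remains true if both entropies on the left are also conditioned on $L_i$.

**Lemma 2.** Let $\Omega_i$ be a function of $(U_i,M_i,\Xi)$. Replace $F_i$ by a fresh uniform frame, both in the conditioning and in the definitions of $\Pi_i$ and $L_i$. Then each of $\sum_iH(L_i|F_i,\Omega_i)$ and $\sum_iH(\Pi_i|F_i,\Omega_i)$ changes by $n\,o(\omega)$.

*Proof:* By Pinsker's inequality, the replacement changes the law of $(U_i,M_i,\Xi,F_i)$ by $\nu_i\le\sqrt{I(U_i,M_i;F_i)}$ in total variation. The two laws are mixtures with a common component of weight $1-\nu_i$. Revealing the component costs at most one bit, so each entropy changes by at most $\nu_is\omega+1$. By Lemma 1, the average of the $\nu_i$ is at most $\sqrt{s\ell/\eta}=O(N^{-1/2})$. ∎

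The next lemma eliminates $V$.

**Lemma 3.** Let $\Omega=(U,G^j,F^n)$, where $0\le j\le g$ for $P_1$ and $j=0$ for $P_2$. Then
$$
\Psi\le H(L^n|\Omega)-H(\Pi_{\mathcal E}|\Omega)+nH(F).
$$

*Proof:* We have
$$
\begin{aligned}
I(V;Y^n|U)&\le I(V;G^j,F^n|U)+I(V;L^n|\Omega),\\
I(V;Z^n|U)&\ge I(V;G^j,F^n|U)+I(V;\Pi_{\mathcal E}|\Omega)-nH(F).
\end{aligned}
$$
It remains to show that $H(L^n|\Omega,V)\ge H(\Pi_{\mathcal E}|\Omega,V)$. Replace the possibly erased core $\Pi_i$ by $L_i$, one position at a time. Each step changes the entropy by
$$H(L_i|\Omega')-\tfrac rsH(\Pi_i|\Omega'),$$
where $\Omega'$ consists of $\Omega$, $V$, and the current observations at the other positions. The rows of $\Theta_i$ are exchangeable and form a basis. By (14), the first $r$ of them carry at least a fraction $r/s$ of $H(\Pi_i|\Omega')$. Every change is thus nonnegative. ∎

### C. Converse for $P_1$

Fix $1\le j\le g$, and define
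$$
a_j=\sum_iH(G_{i,j+1}|U,G^j),\qquad c_l=H(G^l|U,M_{\mathcal E}).
$$
The first $s$ rows of a fresh frame are within total variation $q^{s-d}$ of $s$ i.i.d. uniform rows. Subadditivity and Lemma 2 give
$$
H(L^n|\Omega)\le\sum_iH(L_i|F_i,U,G^j)\le a_j+nq^{s-d}\omega+n\,o(\omega).\tag{16}
$$

With $\Omega_i=(U,G^j,M_{\mathcal E\cap\{1,\dots,i-1\}})$, we have
$$
\begin{aligned}
H(\Pi_{\mathcal E}|\Omega)&\overset{(a)}\ge\frac1s\sum_iH(\Pi_i|F^n,\Omega_i)\\
&\overset{(b)}\ge\frac1s\sum_iH(\Pi_i|F_i,\Omega_i)-nH(F)\\
&\overset{(c)}\ge\frac1s\sum_iH(G_{i,j+1},\dots,G_{i,j+s}|\Omega_i)-nq^{s-d}\omega-n\,o(\omega)\\
&\overset{(d)}\ge\frac{c_{j+s}-c_j}{s}-nq^{s-d}\omega-n\,o(\omega).
\end{aligned}\tag{17}
$$
Step $(a)$ uses the chain rule and $\Pr[i\in\mathcal E]=1/s$. Step $(b)$ uses (15) and
$$\frac1s\sum_iI(M_i;F^n|\Omega_i)=I(M_{\mathcal E};F^n|U,G^j)\le nH(F).$$
Step $(c)$ uses Lemma 2 and the same comparison with i.i.d. rows. Step $(d)$ conditions on all of $M_{\mathcal E}$ and applies subadditivity.

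We now average over $j$. The rows $\gamma_{i,j}$ and $\gamma_{i,j+1}$ are exchangeable, so
$$
H(G^j|U,G^{j-1})=\sum_iH(G_{i,j+1}|U,G^{j-1},G_{1,j},\dots,G_{i-1,j})\ge a_j .
$$
Hence $\sum_{j=1}^ga_j\le H(G^g|U)$. The sequence $c_l$ is nondecreasing, $H(M_{\mathcal E})=nd\omega/s$, and $c_s\le ns\omega$. Therefore
$$
\frac1s\sum_{j=1}^g(c_{j+s}-c_j)\ge c_g-c_s\ge H(G^g|U)-n\Big(\frac ds+s\Big)\omega.
$$
Combining these estimates with Lemma 3, (16), and (17), we obtain
$$
\overline K_1(\ell)\le\Big(\frac{d/s+s}{g}+2q^{s-d}\Big)\omega+o(\omega)\le\frac{3\omega}{m}+o(\omega).\tag{18}
$$

### D. Converse for $P_2$

Now $\Omega=(U,F^n)$. For $t\le\zeta$, put $\Omega_i=(U,M_{\mathcal E_t\setminus\{i\}})$. The polynomial $t\mapsto I(M_{\mathcal E_t};F^n|U)$ takes values in $[0,nH(F)]$, and its derivative is $\sum_iI(M_i;F^n|\Omega_i)$. By the mean value theorem, some $t\in[\zeta-N^{-1/2},\zeta]$ satisfies
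$$
\sum_iI(M_i;F^n|\Omega_i)\le nH(F)\sqrt N=n\,o(\omega).\tag{19}
$$
For this $t$,
$$
H(L^n|\Omega)\le H(L_{\mathcal E_t}|\Omega)+n(1-t)(s-1)\omega,\tag{20}
$$
whereas
$$
\begin{aligned}
H(\Pi_{\mathcal E}|\Omega)&\overset{(a)}\ge H(L_{\mathcal E_t}|\Omega)+t\sum_iH(\Pi_i|L_i,F^n,\Omega_i)\\
&\overset{(b)}\ge H(L_{\mathcal E_t}|\Omega)+t\sum_iH(\Pi_i|L_i,F_i,U_i)-n\,o(\omega).
\end{aligned}\tag{21}
$$
Step $(a)$ restricts to $\mathcal E_t$, applies the chain rule, and conditions each term on the other arrays in $\mathcal E_t$. Step $(b)$ uses (15), (19), and the fact that $(U_i,\Xi)$ determines $\Omega_i$.

By Lemma 2, we may use fresh frames in the last sum at a cost of $n\,o(\omega)$. Multiply the first $s$ rows of the fresh frame at position $i$ by $\Theta_i$. The resulting rows $u_1,\dots,u_d$ form a uniform basis that is independent of $(M_i,U_i)$. Given this basis, put
$$h_l=H(u_lM_i\mid u_1M_i,\dots,u_{l-1}M_i,U_i).$$
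The $i$-th summand becomes $h_s$. By (14), the numbers $\omega-h_l$ are nonnegative and nondecreasing. Their sum is $I(U_i;M_i)$, so
$$
h_s\ge\omega-\frac{I(U_i;M_i)}{d-s+1}.
$$
Finally, $(1-t)(s-1)-t=s(\zeta-t)\le sN^{-1/2}$. Lemmas 1 and 3, together with (20) and (21), give
$$
\overline K_2(\ell)\le\frac{s\ell}{\eta^2(d-s+1)}+o(\omega)\le\frac{2\omega}{\sqrt m}+o(\omega).\tag{22}
$$

Choose first $m$ and then $N$ sufficiently large. Equations (8)–(10), (18), and (22) prove Theorem 2(b). ∎

### E. Proof of Corollary 1

Apply Theorem 2(b) with $\epsilon'=\epsilon/12$ to obtain $P_1,P_2,\ell_0,\omega$. Put $p=\epsilon'/k$ and $\ell=p\ell_0$.

Define $P$ through a state that is appended to all four variables $X,\widetilde X,Y,Z$. The state is $1$ or $2$ with probability $p$ each, and the variables then follow $P_1$ or $P_2$. Otherwise the state is $0$ and the variables are constant.

A long block contains about $pn$ positions of each nonzero type, and all parties know these positions. Pair them in order and apply joint enrollment, counting an atypical shortage as an error. This gives
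$$
K_P(\epsilon\ell)\ge pK_{12}(\epsilon'\ell_0)\ge p(1-\epsilon')\omega.\tag{23}
$$

Now let $n\le k$ and condition (3) on the state sequence. Both $Y^n$ and $Z^n$ contain it, so the objective is the average of the conditional objectives. The conditional leakages $\lambda$ average to at most $np\ell_0$. Let $c$ be the number of nonzero states.

- If $c=0$, the conditional objective is zero.
- If $c=1$, it is at most $(1+\lambda/\ell_0)\epsilon'\omega$ by (4) and (7). This case has probability at most $2np$.
- If $c\ge2$, it is at most $c(1+\epsilon')\omega\le2c(c-1)\omega$, by repeated use of (6) with an infinite budget.

Since $\mathbb E[c(c-1)]\le4n^2p^2$, we obtain
$$
K_P^{(n)}(\ell)\le3p\epsilon'\omega+8np^2\omega\le11p\epsilon'\omega.
$$
By (23), this is at most $\epsilon K_P(\epsilon\ell)$. ∎

## VIII. Conclusion

The three leakage terms in the inner bound of [1] play different roles. The first can be deleted, and the second belongs to an outer bound for every channel. These facts determine the GS and CS regions under a less-noisy condition, and they locate the optimal leakage rate to within the key rate in general.

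At small leakage, the third term can make the inner bound, at any fixed block length, lose an arbitrarily large factor in key rate. We derived this from an unbounded gain in jointly enrolling two identifiers.

Our identifiers have large alphabets, and we show that their individual key rates are relatively small, not that they vanish. We do not determine the regions for general channels, or whether unbounded gains occur on fixed alphabets.

## References

[1] O. Günlü, R. F. Schaefer, and H. V. Poor, "Biometric and physical identifiers with correlated noise for controllable private authentication," arXiv:2001.00847, 2020.

[2] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography—Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, no. 4, 1993.

[3] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, 1993.

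[4] T. Ignatenko and F. M. J. Willems, "Biometric systems: Privacy and secrecy aspects," *IEEE Trans. Inf. Forensics Security*, vol. 4, no. 4, 2009.

[5] L. Lai, S.-W. Ho, and H. V. Poor, "Privacy-security trade-offs in biometric security systems—Part I: Single use case," *IEEE Trans. Inf. Forensics Security*, vol. 6, no. 1, 2011.

[6] O. Günlü and G. Kramer, "Privacy, secrecy, and storage with multiple noisy measurements of identifiers," *IEEE Trans. Inf. Forensics Security*, vol. 13, no. 11, 2018.

[7] O. Günlü, K. Kittichokechai, R. F. Schaefer, and G. Caire, "Controllable identifier measurements for private authentication with secret keys," *IEEE Trans. Inf. Forensics Security*, vol. 13, no. 8, 2018.

[8] V. Yachongka and R. A. Chou, "Secret-key generation from private identifiers under channel uncertainty," arXiv:2503.08632, 2025.

[9] O. Günlü, R. F. Schaefer, and G. Kramer, "Private authentication with physical identifiers through broadcast channel measurements," in *IEEE Inf. Theory Workshop*, 2019.

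[10] O. Günlü, "Multi-entity and multi-enrollment key agreement with correlated noise," arXiv:2005.08210, 2020.

[11] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, vol. 68, no. 2, 2022.

[12] K. Li, A. Winter, X. Zou, and G. Guo, "The private capacity of quantum channels is not additive," arXiv:0903.4308, 2009.

[13] G. Smith and J. A. Smolin, "Extensive nonadditivity of privacy," *Phys. Rev. Lett.*, vol. 103, 2009.

[14] C. Zhu and X. Wang, "Private communication via zero-private-capacity quantum channels," arXiv:2609.10520, 2026.

[15] G. Prettico and A. Acín, "Can bipartite classical information resources be activated?" arXiv:1203.1445, 2012.

[16] F. Shirani and S. S. Pradhan, "On the sub-optimality of single-letter coding over networks," arXiv:1705.00410, 2017.

[17] M. Huang, Y. Liu, and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869, 2026.

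[18] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Inf. Control*, vol. 36, no. 2, 1978.

[19] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, no. 4, 2008.

[20] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *ACM-SIAM Symp. Discrete Algorithms*, 2012.

[21] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, no. 11, 2014.

[22] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.
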